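# The Dantzig Selector in Cox's Model with Heavy-Tailed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing error bounds for the Dantzig selector and the LASSO in Cox's model require control of the largest entry of the design matrix. We remove this requirement by giving each coordinate of the score its own threshold, computed from the covariates alone. Under a lower bound on a truncated form of the information, we prove a non-asymptotic oracle inequality that imposes no tail or moment condition on the inactive covariates. If the $S$ active covariates have a moment of any order above two, the squared error is of order $S\log p/n$. Under a small-ball condition with fixed constants, of order $S\log(np)$ observations suffice. The relative risk need not be integrable. With a common threshold, both the Dantzig selector and the LASSO can be inconsistent for every value of the tuning parameter, whatever finite number of moments is assumed. For bounded covariates we recover the theorem of Antoniadis, Fryzlewicz and Letué, with a sharper bound and growing sparsity.

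*Some key words:* DANTZIG SELECTOR; HEAVY TAILS; LASSO; ORACLE INEQUALITY; PROPORTIONAL HAZARDS MODEL; SMALL-BALL CONDITION.

## 1 Introduction

Survival studies often record far more covariates than patients, in the expectation that only a few affect the hazard. The more covariates are recorded, the more likely it is that some take extreme values in the sample. It is then natural to ask whether irrelevant covariates with heavy tails can spoil the estimation of the relevant coefficients.

Antoniadis et al. (2010) carried the Dantzig selector of Candès and Tao (2007) over to Cox's model. Their main theorem bounds the squared error of this Survival Dantzig Selector (SDS) by
$$64S\gamma^2/(\delta_{2S}-\theta_{S,2S})^2 .$$
Here $\gamma\asymp\sqrt{\log p/n}$ is the tuning parameter, and $\delta_{2S}>\theta_{S,2S}$ are restricted constants of the information matrix. They assume bounded covariates, an integrable baseline hazard, a fixed sparsity $S$, and a dimension $p$ polynomial in $n$. Fujimori and Nishiyama (2017) weakened the matrix condition and allowed larger $p$, still with bounded covariates and fixed $S$.

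Penalized partial likelihood was studied by Bradic et al. (2011), Huang et al. (2013) and Kong and Nan (2014). The closest of these results is that of Huang et al. (2013), who allow $S$ to grow. Their tuning parameter is proportional to the range of the covariates, and the product of that range with $S\gamma$ must be small. The recent bounds of Nishiyama (2026) for the LASSO and the Dantzig selector let $\max_{i,j}|Z_{ij}|$ diverge, provided that $\max_{i,j}|Z_{ij}|S\gamma\to0$. With only $q$ bounded moments, this maximum can be of order $(np)^{1/q}$. These conditions can therefore fail once $p$ reaches $n^{q/2-1}$, which for $q\le4$ includes every case with $p\ge n$.

We show that the difficulty is real for the SDS and the LASSO, and that coordinatewise thresholds remove it. Our error bound involves the thresholds of the active covariates only. The inactive ones may, for example, be Cauchy. For sparse models, the baseline hazard, the censoring and the size of the coefficients enter only through one condition on the information. We know of no earlier bound of this kind in Cox's model.

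Section 2 fixes the notation. Section 3 recalls what is known for linear models, defines the estimator and states the main theorem. Section 4 gives examples, including one on which a common threshold fails. Section 5 concludes, and Section 6 contains the proofs.

## 2 Notation and preliminaries

Let $\mathbf Z=(Z^1,\dots,Z^p)^T$, $p\ge2$, be a vector of time-independent covariates. Given $\mathbf Z$, the survival time $X$ is independent of the censoring time $V$ and has hazard
$$\alpha_0(u)e^{\eta},\qquad \eta=\beta_0^T\mathbf Z .$$
The end of follow-up $\tau\le\infty$ is absorbed into $V$, and $A_0(u)=\int_0^u\alpha_0$ is finite for $u<\tau$. The data are $n$ independent copies $O_i=(\tilde X_i,D_i,z_i)$ of $O=(\tilde X,D,\mathbf Z)$, where $\tilde X=\min(X,V)$ and $D=\mathbf 1\{X\le V,\,X<\infty\}$. The design matrix has entries $Z_{ij}$, rows $z_i^T$ and columns $\mathbf Z^j$.

Put $N_i(u)=D_i\mathbf 1\{\tilde X_i\le u\}$, $\bar N=\sum_iN_i$ and $Y_i(u)=\mathbf 1\{\tilde X_i\ge u\}$. With the convention $0/0=0$, let
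$$S_n(\beta,u)=\sum_iY_i(u)e^{\beta^Tz_i},\qquad w_i(\beta,u)=\frac{Y_i(u)e^{\beta^Tz_i}}{S_n(\beta,u)} .$$
The partial log-likelihood $l(\beta)=n^{-1}\sum_i\int\log w_i(\beta,u)\,dN_i(u)$ is concave, with score
$$U(\beta)=\frac1n\sum_iz_i\Big\{D_i-\int w_i(\beta,u)\,d\bar N(u)\Big\}.\tag{1}$$
We omit the argument $\beta_0$ from $S_n$ and $w_i$, and write $\hat\Lambda_i=\int w_i\,d\bar N$. The residuals $D_i-\hat\Lambda_i$ sum to zero.

When it exists, the information matrix of Andersen and Gill (1982) can be written as
$$I=I(\beta_0,\tau)=\mathbb E(WW^T),\qquad W=D\{\mathbf Z-\mathbb E(\mathbf Z\mid X,D=1)\}.$$
Thus $g^TIg$ is a residual variance. We use a truncated version, which always exists. For $0<r\le\infty$, let $\rho_r(x)=\min(x^2,r^2)$ and
$$Q_r(g)=\inf_{c(\cdot)}\mathbb E\big[D\,\rho_r\{g^T\mathbf Z-c(X)\}\big],\tag{2}$$
the infimum being over measurable functions. If $I$ exists, then $Q_\infty(g)=g^TIg$.

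A vector is $k$-sparse if it has at most $k$ nonzero entries. The vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere, and $e_j$ is the $j$th unit vector. For a positive semidefinite matrix $H$ and nonnegative weights $\lambda_j$, put
$$\|h\|_H^2=h^THh,\qquad \|h\|_\lambda=\sum_j\lambda_j|h_j| .$$

## 3 Dantzig selector for heavy-tailed covariates

### 3.1 Heavy tails in linear regression

For linear models, Lecué and Mendelson (2017) showed that $\ell_1$ minimization can fail when the covariates have too few moments. Oliveira (2016) and van de Geer and Muro (2014) obtained restricted eigenvalue bounds under weak moment conditions by normalizing the columns. Data-driven penalty weights also appear in Belloni et al. (2012) and Voltarelli and Oliveira (2026). For hazard models, weights derived from Bernstein inequalities were used by Gaïffas and Guilloux (2012) and Lemler (2012).

Three further problems arise for the partial likelihood. The residuals have exponential tails, so Euclidean normalization does not control the score. The score is nonlinear, and a small change of $\beta$ can alter some relative risks by a huge factor, so Hessians at nearby points are not comparable. Finally, the risk sets couple the observations through weights $e^\eta$ whose mean may be infinite.

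### 3.2 Weighted Survival Dantzig Selector

We begin with a deviation bound that needs no assumption beyond the model.

**Lemma 3.1** *Let $x\in\mathbb R^n$ be a function of the covariates and let $t>0$. Conditionally on the covariates,*
$$\mathbb P\Big\{\sum_ix_i(D_i-\hat\Lambda_i)>\sqrt{2t}\,\|x\|_2+t\|x\|_\infty\Big\}\le e^{-t}.$$

Accordingly, we fix $t\ge\log p$ and choose thresholds
$$\lambda_j\ \ge\ \frac1n\min_{c\in\mathbb R}\Big\{\sqrt{2t}\,\|\mathbf Z^j-c\mathbf 1\|_2+t\,\|\mathbf Z^j-c\mathbf 1\|_\infty\Big\}.\tag{3}$$
The *weighted SDS* is any solution $\hat\beta$ of
$$\min_{\beta\in\mathbb R^p}\|\beta\|_\lambda\quad\text{subject to}\quad|U_j(\beta)|\le\lambda_j,\quad j=1,\dots,p.\tag{4}$$
If every $\lambda_j$ equals $\gamma$, this is the SDS. The *weighted LASSO* is any minimizer $\tilde\beta$ of $-l(\beta)+2\|\beta\|_\lambda$.

**Remark 3.1** The second term in (3) is needed for $\beta_0$ to be feasible. If $\beta_0=0$ and nobody is censored, the last subject to fail has residual $1-\sum_{i\le n}1/i\sim-\log n$. If the design contains the $n$ unit vectors as columns, one of them has $n|U_j(\beta_0)|\sim\log n$. For $t\asymp\log n$, the first term allows only $O(\sqrt{\log n})$.

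Our assumption on the information is the following.

**Condition $\mathcal C(H,k,R)$.** *The matrix $H$ is positive semidefinite with positive diagonal, $k\ge1$ is an integer, $R\ge1$, and $Q_R(g)\ge1$ for every $g$ in*
$$\mathcal G=\Big\{g:\ g\text{ is }k\text{-sparse},\ \ \|g\|_H=1,\ \ \sum_jH_{jj}^{1/2}|g_j|\le\sqrt k\Big\}.$$

In words, $H$ bounds the information from below in sparse directions, even when deviations are capped at $R$.

**Theorem 3.1** *For each $\epsilon_0\in(0,1]$ there is a number $K=K(\epsilon_0)\ge1$ with the following property. Assume $\mathcal C(H,k,R)$, $B^2=\mathrm{Var}(\eta)<\infty$, $t\ge\log p$ and*
$$n\ge KR^2\{k+R(1+B)\}(t+\log n).\tag{5}$$
*Then, with probability at least $1-4pe^{-t}$, the following statements hold for all thresholds satisfying (3).*

*(a) Let $T$ be the support of $\beta_0$. Let $\kappa>0$ satisfy $\|h\|_H^2\ge\kappa\|h_T\|_2\|h\|_2$ whenever $\|h_{T^c}\|_\lambda\le\|h_T\|_\lambda$. If $Kn\sum_{j\in T}\lambda_j^2\le\kappa kt$, then*
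$$\|\hat\beta-\beta_0\|_2^2\le\frac{16+\epsilon_0}{\kappa^2}\sum_{j\in T}\lambda_j^2 .$$

*(b) Let the eigenvalues of $H$ be at least $\kappa>0$, and put $\Xi=\sum_{j=1}^p\min(\lambda_j^2,\kappa\lambda_j|\beta_{0j}|)$. If $Kn\Xi\le\kappa kt$, then*
$$\|\hat\beta-\beta_0\|_2^2\le\frac{(16+\epsilon_0)\,\Xi}{\kappa^2},\qquad \|\tilde\beta-\beta_0\|_2^2\le\frac{9(16+\epsilon_0)\,\Xi}{\kappa^2}.$$

The number $\kappa$ in (a) is a cone invertibility factor of the kind used by Ye and Zhang (2010) and Huang et al. (2013). The smallest eigenvalue of $H$, if positive, is always admissible. Part (b) does not require $\beta_0$ to be sparse.

Condition $\mathcal C$ can be checked in several ways, the first of which involves no moments.

**Proposition 3.1** *Condition $\mathcal C(H,k,R)$ holds in each of the following cases.*

*(i) There are $s,b,v>0$ and $u_0$ with $A_0(u_0)>0$ such that, for all $k$-sparse $g$ and all $c\in\mathbb R$,*
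$$\mathbb P\{|g^T\mathbf Z-c|\ge s\|g\|_2,\ |\eta|\le b,\ V\ge u_0\}\ge v .$$
*Take $H=s^2\nu\,\mathrm{Id}$ and $R=\nu^{-1/2}$, where $\nu=ve^{-2b}(1-e^{-A_0(u_0)})$.*

*(ii) The matrix $I$ exists and has positive diagonal, and $\mathbb E|g^TW|^q\le L^q(g^TIg)^{q/2}$ for some $q>2$ and all $k$-sparse $g$. For any $\epsilon\in(0,1]$, take $H=(1+\epsilon)^{-2}I$ and $R=2\{(2L)^q/\epsilon^2\}^{1/(q-2)}$.*

*(iii) $|Z^j|\le C$ and $I_{jj}\ge\delta>0$ for all $j$. Take $H=I$ and $R=2C\sqrt{k/\delta}$.*

For sparse models, the signal strength $B$ can be eliminated from (5).

**Lemma 3.2** *Assume $\mathcal C(H,k,R)$. Let $\beta_0$ be $S$-sparse, with $\mathrm{Var}(Z^j)\le\sigma^2$ on its support and $\|\beta_0\|_H^2\ge\kappa\|\beta_0\|_2^2$ for some $\kappa>0$. Then $H_{jj}\le\sigma^2$ on the support. If $k\ge\max(S,\sigma^2S/\kappa)$, then $B^2\le2k$, and (5) is implied by*
$$n\ge3KR^2(k+R^2)(t+\log n).\tag{6}$$

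**Corollary 3.1** *Let $\beta_0\ne0$ be $S$-sparse. Suppose that $\mathbb E|Z^j-\mathbb EZ^j|^q\le\sigma^q$ on its support, for some $q>2$. Let $K=K(1)$, and assume $\mathcal C(H,k,R)$ with $H\succeq\kappa\,\mathrm{Id}$, $\kappa>0$ and $k=\lceil9K\sigma^2S/\kappa\rceil$. Take equality in (3), with $t=(1+a)\log p$ and $a>0$. If (6) holds, then*
$$\mathbb P\Big\{\|\hat\beta-\beta_0\|_2^2>\frac{153(1+a)\sigma^2}{\kappa^2}\,\frac{S\log p}{n}\Big\}\le4p^{-a}+c_q\,t^{q/2}n^{1-q/2},$$
*where $c_q$ depends only on $q$.*

For fixed $R$, $a$ and $\sigma^2/\kappa$, condition (6) reads $n\gtrsim S\log(np)$. The failure probability tends to zero when $p\to\infty$ and $\log p=o(n^{1-2/q})$. The estimator uses none of $S$, $q$, $\sigma$, $\kappa$ and $R$.

We next return to the original SDS. Following Antoniadis et al. (2010), let $\delta_{2S}$ be the minimum of $g^TIg$ over $2S$-sparse unit vectors. Let $\theta_{S,2S}$ be the maximum of $|g^TIg'|$ over unit vectors with disjoint supports of sizes at most $S$ and $2S$.

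**Corollary 3.2** *Let $|Z^j|\le C$ for all $j$, let $\beta_0$ be $S$-sparse with $3S\le p$, and assume $\theta_{S,2S}<\delta_{2S}$. Let $t=(1+a)\log p$ with $a>0$, and let $\gamma=\gamma_0\sqrt{t/n}$ with $\gamma_0\ge C(\sqrt2+\sqrt{t/n})$. There is an absolute constant $K'$ such that, if $n\ge K'(\gamma_0^2/\delta_{2S})^4S^2(t+\log n)$, the SDS with threshold $\gamma$ satisfies*
$$\mathbb P\Big\{\|\hat\beta-\beta_0\|_2^2>\frac{60\,S\gamma^2}{\max(\delta_{2S}-\theta_{S,2S},\ \delta_{2S}/18)^2}\Big\}\le4p^{-a}.$$

This sharpens Theorem 3.1 of Antoniadis et al. (2010). The bound stays finite as $\theta_{S,2S}$ approaches $\delta_{2S}$, the sparsity may grow, and $p$ need not be polynomial in $n$. Their tuning corresponds to $\gamma_0=1$, which is admissible for large $n$ once the covariates are scaled so that $C<1/\sqrt2$. Some scaling convention is needed, because the score changes with the units of the covariates.

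### 3.3 Computing the estimators

After column $j$ is divided by $\lambda_j$, problem (4) becomes the SDS with $\gamma=1$. The iterative linear programming scheme of Antoniadis et al. (2010) therefore applies unchanged, although we do not prove that it converges. The weighted LASSO is a convex program. By Theorem 3.1(b), it satisfies Corollary 3.1 with the constant multiplied by nine.

## 4 Examples

**Designs without moments.** Let $Z^j=\varsigma_jM_j$, where the $\varsigma_j$ are independent random signs, independent of $(M_1,\dots,M_p)$. Assume only that $\mathbb P(M_j\ge1)\ge1/2$ for each $j$. The $M_j$ may be dependent and may have arbitrarily heavy tails.

For a unit vector $g$, the variable $\sum_jg_j^2\mathbf 1\{M_j\ge1\}$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. The Paley–Zygmund inequality for the signs gives $\mathbb P(|g^T\mathbf Z|\ge1/4)\ge\frac13\cdot\frac3{16}$. By symmetry, $\mathbb P(|g^T\mathbf Z-c|\ge1/4)\ge1/32$ for every $c$.

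Suppose that $B<\infty$, $A_0(u_0)>0$ and $\mathbb P(V\ge u_0\mid\mathbf Z)\ge\pi_0>0$. By Chebyshev's inequality, Proposition 3.1(i) then applies for every $k$, with $s=1/4$, $b=8\max(B,1)$ and $v=\pi_0/64$.

**Failure of a common threshold.** The next design adapts the spiked construction of Lecué and Mendelson (2017).

**Proposition 4.1** *Fix $q>2$ and let $p=1+\lceil n(3n)^q\rceil$. In the design above take $M_1=1$, and let $M_2,\dots,M_p$ be independent, equal to $3n$ with probability $(3n)^{-q}$ and to $1$ otherwise. Let $\beta_0=e_1$ and $\alpha_0=1$, with no censoring. Then $\mathbb E|Z^j|^q\le2$ for all $j$. With probability at least $1-ne^{-n/2}$, the unweighted SDS and the unweighted LASSO estimate the first coefficient by zero for every positive value of the tuning parameter.*

The unweighted estimators thus have error at least one. On the same design, Corollary 3.1 applies with absolute constants $\kappa$ and $R$, and gives the weighted SDS a squared error $O_P(\log n/n)$.

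**Optimality of the rate.** Take all $M_j=1$, $\alpha_0=1$ and no censoring. For $\|\beta-\beta'\|_2\le1$, the Kullback–Leibler divergence per observation is $\prod_j\cosh(\beta_j-\beta_j')-1\le\|\beta-\beta'\|_2^2$. If $4S\le p$, there are at least $\exp\{0.233\,S\log(p/S)\}$ binary vectors with $S$ ones and mutual Hamming distances at least $S/2$ (Massart (2007), Lemma 4.10). Multiply them by a small constant times $\sqrt{\log(p/S)/n}$. For $n\ge S\log(p/S)$, Fano's inequality gives the usual lower bound of order $S\log(p/S)/n$ over $S$-sparse vectors in the unit ball. Hence, for $S\le p^{1-c}$ with $c>0$ fixed, the rate in Corollary 3.1 cannot be improved even with bounded covariates.

## 5 Conclusions

With coordinatewise thresholds, the Dantzig selector in Cox's model attains the rate known for bounded designs, whatever the tails of the inactive covariates. With a common threshold it need not be consistent.

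Some limitations remain. The proof uses time-independent covariates, whereas Huang et al. (2013) allow time-dependent ones. If the active covariates have only two moments, we have merely $\mathbb E\sum_{j\in T}\lambda_j^2\le(\sqrt{2t}+t)^2\sigma^2S/n$ for the smallest thresholds in (3), which costs a further logarithm. Finally, the failure probability in Theorem 3.1 is exponentially small in $t$, but replacing the observed thresholds by deterministic ones adds the polynomial term in Corollary 3.1.

## 6 Appendix: Proofs

We may generate $X$ as $\inf\{u:A_0(u)\ge Ee^{-\eta}\}$, with $E$ standard exponential and independent of $(\mathbf Z,V)$. Replacing $(X,V)$ by $(Ee^{-\eta},A_0(V))$ almost surely preserves the failure indicators and the risk sets at failures. It also preserves $Q_r$. Except in the proof of Proposition 3.1, we therefore assume that
$$\alpha_0=1,\qquad X=Ee^{-\eta}.$$
Recall that $\mathrm{Var}(\log E)=\pi^2/6<2$. Martingales refer to the filtration generated by the covariates and the observed failures and censorings. We write $M_i(u)=N_i(u)-\int_0^uY_i(s)e^{\eta_i}ds$, where $\eta_i=\beta_0^Tz_i$.

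**Proof of Lemma 3.1.** We use the partial likelihood ratio martingale, which also underlies the sequential logrank test of ter Schure et al. (2024). Condition on the covariates. For $b\in\mathbb R^n$ with $\|b\|_\infty<1$, put
$$\xi_i(u)=\frac{1+b_i}{1+\sum_lb_lw_l(u)}-1,\qquad L(u)=\prod_{i:\,N_i(u)=1}\{1+\xi_i(X_i)\}.$$
The $\xi_i$ are bounded and predictable, and $\sum_i\xi_iY_ie^{\eta_i}=0$. Hence $dL=L_-\sum_i\xi_i\,dM_i$. So $L$ is a nonnegative local martingale and $\mathbb EL(\infty)\le1$.

For $|y|<1$ we have $y-y^2/\{2(1-|y|)\}\le\log(1+y)\le y$. Therefore
$$\log L(\infty)\ge\sum_ib_i(D_i-\hat\Lambda_i)-\frac{\|b\|_2^2}{2(1-\|b\|_\infty)} .$$
For $x\ne0$, take $b=\sqrt{2t}\,x/(\|x\|_2+\sqrt{2t}\|x\|_\infty)$. On the event $\log L(\infty)\le t$, which has probability at least $1-e^{-t}$, the last display rearranges to $\sum_ix_i(D_i-\hat\Lambda_i)\le\sqrt{2t}\|x\|_2+t\|x\|_\infty$. ∎

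The proof of the theorem rests on the empirical counterpart of (2),
$$G_r(g)=\frac1n\int\min_{c\in\mathbb R}\sum_iw_i(u)\,\rho_r(g^Tz_i-c)\,d\bar N(u).$$
Bounding curvature below by truncated squares is familiar from generalized linear models (Negahban et al. (2012)) and from the small-ball method. The next lemma does this for random risk sets.

**Lemma 6.1** *Let $\epsilon\in(0,1)$, let $t>0$, and let $k,m\ge1$ be integers. With probability at least $1-2e^{-t}$, for all $k$-sparse $g$ and all $0<r<\infty$,*
$$G_r(g)\ge(1-\epsilon)^3Q_r(g)-r^2\zeta,$$
*where*
$$\zeta=\frac{16(B^2+2)}{m^2\epsilon^2}+\frac{6\{k\log(17n^4p)+m\log(9n^2)+t\}}{\epsilon n}.$$

*Proof.* Since $G_r(g)=r^2G_1(g/r)$ and likewise for $Q_r$, we may take $r=1$. Define
$$\bar\rho(x)=n^{-1}\#\{v\in\{1,\dots,n\}:|x|\ge\sqrt{v/n}\},$$
so that $\rho_1-1/n\le\bar\rho\le\rho_1$.

*Step 1: counting.* Fix points $y_1,\dots,y_{2n}\in\mathbb R^p$ and let
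$$P(g)=\big\{(\bar\rho(g^Ty_i-c))_{i\le2n}:c\in\mathbb R\big\}.$$
Each vector in $P(g)$ is determined by the position of $c$ relative to the $4n^2$ numbers $g^Ty_i\pm\sqrt{v/n}$. Thus $|P(g)|\le9n^2$. The set $P(g)$ is itself determined by the signs of the pairwise differences of these numbers, which are at most $8n^4$ affine functions of $g$.

Any $J$ affine functions on $\mathbb R^k$ produce at most $(2J+1)^k$ sign vectors in $\{-,0,+\}^J$. This follows by induction from the recursion $F(J,k)\le F(J-1,k)+2F(J-1,k-1)$ for the maximal number of faces of a hyperplane arrangement. Summing over supports, there are at most
$$\mathcal N_1=(17n^4p)^k$$
distinct sets $P(g)$ with $g$ $k$-sparse. Consequently the array $(\bar\rho(g^Ty_i-c_l))_{i\le2n,\,l\le m}$ takes at most $\mathcal N_2=\mathcal N_1(9n^2)^m$ values as $g$ and $c_1,\dots,c_m$ vary.

*Step 2: passing to the compensator.* Let
$$\phi_g(u)=\min_c\sum_iw_i(u)\bar\rho(g^Tz_i-c)\in[0,1].$$
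Given the covariates, there are at most $\mathcal N_1$ such processes, and they are predictable. For each of them,
$$\exp\Big\{-\epsilon\int_0^\cdot\phi_g\,d\bar N+\int_0^\cdot(1-e^{-\epsilon\phi_g})S_n\,du\Big\}$$
is a nonnegative local martingale starting at one. Also $1-e^{-\epsilon\phi_g}\ge\epsilon(1-\epsilon)\phi_g$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$, all $k$-sparse $g$ satisfy
$$nG_1(g)\ge(1-\epsilon)\int_0^\infty\phi_gS_n\,du-\frac{\log\mathcal N_1+t}{\epsilon}.\tag{7}$$

*Step 3: a geometric time grid.* Let $u_l=u_0(1+\epsilon)^l$ for $0\le l\le m+1$. Choose $u_0$ so that $[\log u_1,\log u_{m+1}]$ is centred at $\mathbb E\log X$. This interval has length at least $m\epsilon/2$, and $\mathrm{Var}(\log X)\le B^2+2$. Hence
$$\mathbb P\{X\notin[u_1,u_{m+1})\}\le\omega:=16(B^2+2)/(m\epsilon)^2 .$$
For $1\le l\le m$ and $\mathbf c\in\mathbb R^m$, define
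$$a_l(O)=Y(u_l)\big[1-\exp\{-(u_l-u_{l-1})e^\eta\}\big],\qquad f_{g,\mathbf c}(O)=\sum_{l=1}^ma_l(O)\,\bar\rho(g^T\mathbf Z-c_l).$$
The function $\phi_g(u)S_n(u)=\min_c\sum_iY_i(u)e^{\eta_i}\bar\rho(g^Tz_i-c)$ is nonincreasing, and $a_l\le(u_l-u_{l-1})Y(u_l)e^\eta$. It follows that
$$\int_0^\infty\phi_gS_n\,du\ge\sum_{l=1}^m(u_l-u_{l-1})\phi_g(u_l)S_n(u_l)\ge\min_{\mathbf c}\sum_if_{g,\mathbf c}(O_i).\tag{8}$$

Write $f=f_{g,\mathbf c}$ and $\bar f(\mathbf Z)=\mathbb E(f\mid\mathbf Z)$. We claim that
$$\bar f\le1,\qquad\mathbb E(f^2\mid\mathbf Z)\le3\bar f,\qquad\mathbb Ef\ge(1-\epsilon)Q_1(g)-\omega-1/n.\tag{9}$$
The first bound follows from $\sum_la_l\le Xe^\eta=E$.

For the second, $a_l\le1$ and $\sum_{l'>l}a_{l'}\le(X-u_l)_+e^\eta$ give
$$f^2\le\sum_la_l\,\bar\rho(g^T\mathbf Z-c_l)\{1+2(X-u_l)_+e^\eta\}.$$
Here $a_l$ is a function of $(\mathbf Z,Y(u_l))$ that vanishes unless $Y(u_l)=1$. Given $\mathbf Z$ and $Y(u_l)=1$, the variable $(X-u_l)e^\eta$ is standard exponential. This proves the second bound.

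For the third, note that $u_{l+1}-u_l=(1+\epsilon)(u_l-u_{l-1})$. Concavity of $1-e^{-y}$ gives
$$(1+\epsilon)\,\mathbb E(a_l\mid\mathbf Z)\ge\mathbb P(V\ge u_l,\ u_l\le X<u_{l+1}\mid\mathbf Z)\ge\mathbb P(D=1,\ u_l\le X<u_{l+1}\mid\mathbf Z).$$
Take $c(u)=c_l$ on $[u_l,u_{l+1})$, and $c(u)=0$ elsewhere, in (2). This gives $(1+\epsilon)\mathbb Ef\ge Q_1(g)-\omega-1/n$, which completes (9).

*Step 4: symmetrization.* We use a double sample with a negative drift, as in the offset symmetrization of Liang et al. (2015). Let $z_1',\dots,z_n'$ be independent copies of $\mathbf Z$, independent of the data. Put $\vartheta=\epsilon/4$ and
$$\Delta=\sup_f\sum_i\{(1-\epsilon)\mathbb Ef-f(O_i)\},\qquad\chi_i(f)=(1-\epsilon)\bar f(z_i')-f(O_i),$$
where $f$ ranges over the $f_{g,\mathbf c}$ with $g$ $k$-sparse. By Jensen's inequality,
$$\mathbb Ee^{\vartheta\Delta}\le\mathbb E\sup_f\prod_ie^{\vartheta\chi_i(f)} .$$

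Condition on the unordered pairs $\{z_i,z_i'\}$. By Step 1, the supremum is then over at most $\mathcal N_2$ functions. For each of these, the $\chi_i(f)$ are conditionally independent. Put $\mu_i=\{\bar f(z_i)+\bar f(z_i')\}/2$. By (9), $\chi_i\le1$, its conditional mean is $-\epsilon\mu_i$, and its conditional second moment is at most $4\mu_i$. Since $e^y\le1+y+y^2$ for $y\le1$, the conditional mean of $e^{\vartheta\chi_i}$ is at most $1-\vartheta\epsilon\mu_i+4\vartheta^2\mu_i=1$.

Thus $\mathbb Ee^{\vartheta\Delta}\le\mathcal N_2$, and $\Delta\le4(\log\mathcal N_2+t)/\epsilon$ with probability at least $1-e^{-t}$. Combining this with (7), (8) and (9) yields
$$G_1(g)\ge(1-\epsilon)^3Q_1(g)-\omega-\frac1n-\frac{5(\log\mathcal N_2+t)}{\epsilon n},$$
which implies the lemma. ∎

**Proof of Theorem 3.1.** Choose $\epsilon\in(0,1/30]$ with $16/(1-13\epsilon)^2\le16+\epsilon_0$. Below, $K$ is taken large in terms of $\epsilon$ only, and at least $256/\epsilon^2$.

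*Step 1: the event.* Centre each column at a minimizer in (3), and denote the centred entries and rows by $\tilde Z_{ij}$ and $\tilde z_i$. Centring changes neither $U$ nor $G_r$. Put
$$s_j=\lambda_j\sqrt{n/t},\qquad\|g\|_n^2=\frac1n\sum_i\hat\Lambda_i(g^T\tilde z_i)^2 .$$
Apply Lemma 3.1 with $x_i=\pm\tilde Z_{ij}$ and with $x_i=-\tilde Z_{ij}^2$. Outside an event of probability at most $3pe^{-t}$, for all $j$,
$$|U_j(\beta_0)|\le\lambda_j,\qquad\|e_j\|_n^2\le\frac1n\big(\|\tilde{\mathbf Z}^j\|_2+\sqrt t\,\|\tilde{\mathbf Z}^j\|_\infty\big)^2\le s_j^2 .\tag{10}$$
Next apply Lemma 6.1 with $m=\lceil8R(1+B)\epsilon^{-3/2}\rceil$. The first term of $R^2\zeta$ is at most $\epsilon/2$. By (5) and $t\ge\log p$, so is the second. Hence, outside an event of probability at most $2e^{-t}$,
$$G_R(g)\ge1-4\epsilon\quad\text{for all }g\in\mathcal G.\tag{11}$$
Since $3p+2\le4p$, it remains to argue deterministically from (10) and (11).

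Clearly $G_R(g)\le\|g\|_n^2$. Taking $g=e_j/H_{jj}^{1/2}\in\mathcal G$ gives
$$H_{jj}\le2s_j^2.\tag{12}$$
In particular every $\lambda_j$ is positive. As $\beta_0$ is feasible and $l\le0$, both estimators exist.

*Step 2: from sparse vectors to a cone.* We use Maurey's sampling argument, as Oliveira (2016) and Lecué and Mendelson (2017) do for quadratic forms. Put $\mu=(\epsilon/2)\sqrt{kt/n}$. Suppose that $\|h\|_H=1$ and $\|h\|_\lambda\le\mu$, so that $L:=\sum_js_j|h_j|\le\epsilon\sqrt k/2$.

Let $h'$ be the average of $k$ independent random vectors, each equal to $L\,\mathrm{sgn}(h_j)e_j/s_j$ with probability $s_j|h_j|/L$. Then $\mathbb Eh'=h$, and (10) and (12) give
$$\mathbb E\big(\|h'-h\|_n^2+\|h'-h\|_H^2\big)\le3L^2/k\le\epsilon^2 .$$
Fix a realization for which both distances are at most $\epsilon$. It is $k$-sparse, its $H$-norm lies in $[1-\epsilon,1+\epsilon]$, and $\sum_jH_{jj}^{1/2}|h_j'|\le\sqrt2L$. Hence $h'/\|h'\|_H\in\mathcal G$. By (11), homogeneity and monotonicity in $r$,
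$$G_{2R}(h')^{1/2}\ge(1-\epsilon)(1-4\epsilon)^{1/2}\ge1-5\epsilon .$$

Now $G_r(g)^{1/2}$ is the minimum over $c(\cdot)$ of the $L_2$ norm of $\min\{|g^T\tilde z_i-c(u)|,r\}$, under the measure $n^{-1}w_i(u)\,d\bar N(u)$ on pairs $(i,u)$. By the triangle inequality, it is 1-Lipschitz in $g$ for $\|\cdot\|_n$. So $G_{2R}(h)\ge(1-6\epsilon)^2\ge1-12\epsilon$. After rescaling,
$$G_{2R\|h\|_H}(h)\ge(1-12\epsilon)\|h\|_H^2\quad\text{whenever }0<\|h\|_\lambda\le\mu\|h\|_H.\tag{13}$$

*Step 3: the nonlinearity.* Let $\mathcal D(h)=h^T\{U(\beta_0)-U(\beta_0+h)\}$ be the symmetric Bregman divergence used by Huang et al. (2013). At a failure time $u$, put
$$x_i(u)=h^Tz_i-\log\sum_lw_l(u)e^{h^Tz_l}.$$
Then $w_i(\beta_0+h,u)=w_i(u)e^{x_i(u)}$, and both sets of weights sum to one. By (1),
$$\mathcal D(h)=\frac1n\int\sum_iw_i\,x_i(e^{x_i}-1)\,d\bar N .$$
For every real $x$ and $r>0$,
$$x(e^x-1)\ge\frac{x^2}{1+|x|}\ge\frac{\rho_r(x)}{1+r}.$$
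Thus $(1+r)\mathcal D(h)\ge G_r(h)$.

Suppose that $\|h\|_\lambda\le\mu\|h\|_H$ and that $\mathcal D(h)\le d\|h\|_\lambda$ for some $d\le3$. Taking $r=2R\|h\|_H$ and using (13), we get
$$(1-12\epsilon)\|h\|_H^2\le d\|h\|_\lambda+6R\mu\|h\|_H^2 .$$
By (5), $6R\mu\le\epsilon$. Under these two suppositions, therefore,
$$(1-13\epsilon)\|h\|_H^2\le d\,\|h\|_\lambda.\tag{14}$$

*Step 4: the estimators.* For any index set $T$ and any $h$,
$$\|\beta_0+h\|_\lambda-\|\beta_0\|_\lambda\ge\|h\|_\lambda-2\|h_T\|_\lambda-2\|\beta_{0,T^c}\|_\lambda .$$
For $h=\hat\beta-\beta_0$, the left side is at most zero, since $\beta_0$ is feasible. For $h=\tilde\beta-\beta_0$, it is at most $\{l(\tilde\beta)-l(\beta_0)\}/2\le\|h\|_\lambda/2$, by concavity and (10). Moreover $|U_j(\hat\beta)|\le\lambda_j$ and $|U_j(\tilde\beta)|\le2\lambda_j$. Hence
$$\mathcal D(h)\le d\|h\|_\lambda,\qquad\|h\|_\lambda\le d'\big(\|h_T\|_\lambda+\|\beta_{0,T^c}\|_\lambda\big),\tag{15}$$
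with $(d,d')=(2,2)$ for $\hat\beta$ and $(d,d')=(3,4)$ for $\tilde\beta$.

For (a), let $h=\hat\beta-\beta_0\ne0$. By (15), $h$ lies in the stated cone and $h_T\ne0$. The assumption on the thresholds gives
$$\|h\|_\lambda\le2\|\lambda_T\|_2\|h_T\|_2\le2\kappa^{-1/2}\|\lambda_T\|_2\|h\|_H\le\mu\|h\|_H .$$
By (14), $(1-13\epsilon)\kappa\|h_T\|_2\|h\|_2\le4\|\lambda_T\|_2\|h_T\|_2$. This proves (a).

For (b), take $T=\{j:\kappa|\beta_{0j}|>\lambda_j\}$. Put $x_1=\|\lambda_T\|_2^2/\kappa$, $x_2=\|\beta_{0,T^c}\|_\lambda$ and $y=\|h\|_H$. Then $x:=x_1+x_2=\Xi/\kappa$, and (15) gives $\|h\|_\lambda\le d'(\sqrt{x_1}\,y+x_2)$. If $y^2\le x$, the claim follows from $\|h\|_2^2\le y^2/\kappa$.

Otherwise $\|h\|_\lambda\le8\sqrt x\,y\le\mu y$. With $b=dd'/(1-13\epsilon)\ge4$, inequality (14) gives $y^2\le b(\sqrt{x_1}\,y+x_2)$. Hence $y^2\le b^2x_1+2bx_2\le b^2x$. Since $dd'$ equals $4$ for $\hat\beta$ and $12$ for $\tilde\beta$, part (b) follows. ∎

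**Proof of Proposition 3.1.** Let $g\in\mathcal G$.

(i) Here $s\|g\|_2=R$. For any function $c(\cdot)$,
$$\begin{aligned}\mathbb E[D\rho_R\{g^T\mathbf Z-c(X)\}]&=\int\mathbb E\big[\mathbf 1\{V\ge u\}\,e^{\eta}e^{-A_0(u)e^\eta}\rho_R\{g^T\mathbf Z-c(u)\}\big]\,dA_0(u)\\&\ge R^2ve^{-b}\int_0^{u_0}e^{-A_0(u)e^b}dA_0(u)\ \ge\ R^2\nu=1 .\end{aligned}$$

(ii) Let $\xi=g^TW$, whose $L_2$ norm is $1+\epsilon$. Let $\psi$ be the projection onto $[-R/2,R/2]$. Then
$$\mathbb E\{\xi-\psi(\xi)\}^2\le(2/R)^{q-2}(2L)^q=\epsilon^2 .$$
On $\{D=1\}$ we can write $g^T\mathbf Z-c(X)=\xi-c'(X)$, and $\rho_R(\xi-c')\ge\{\psi(\xi)-\psi(c')\}^2$. Since $\xi$ is orthogonal to $D\psi(c'(X))$, the triangle inequality gives $Q_R(g)^{1/2}\ge(1+\epsilon)-\epsilon=1$.

(iii) We have $|g^T\mathbf Z|\le C\|g\|_1\le R/2$. The infimum in (2) may therefore be restricted to $|c|\le R/2$. The truncation is then inactive, so $Q_R(g)=g^TIg=1$. ∎

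**Proof of Lemma 3.2.** For $j$ in the support, $1\le Q_R(e_j/H_{jj}^{1/2})\le\mathrm{Var}(Z^j)/H_{jj}$. This is the first claim. For the second we may assume $\beta_0\ne0$. Then
$$\sum_jH_{jj}^{1/2}|\beta_{0j}|\le\sigma\|\beta_0\|_1\le\sigma\sqrt{S/\kappa}\,\|\beta_0\|_H\le\sqrt k\,\|\beta_0\|_H .$$
So $\beta_0/\|\beta_0\|_H\in\mathcal G$, which implies $\|\beta_0\|_H^2\le Q_\infty(\beta_0)$. Since $\eta+\log X=\log E$, the choice $c(u)=\mathbb E\log E-\log u$ in (2) gives $Q_\infty(\beta_0)\le\pi^2/6$. Therefore $B\le\sigma\|\beta_0\|_1\le\sqrt{2k}$. Finally, $k+R(1+\sqrt{2k})\le3(k+R^2)$. ∎

**Proof of Corollary 3.1.** Lemma 3.2 gives $\kappa\le\sigma^2$. Hence $k\ge\max(S,\sigma^2S/\kappa)$, and (5) holds.

We use the following fact. If $\xi_i\ge0$ are i.i.d. with $\mathbb E\xi_i^r\le1$ for some $r>1$, then $\mathbb P(\sum_{i\le n}\xi_i>2n)\le c_rn^{1-r}$. It follows from the inequality of von Bahr and Esseen (1965) for $r\le2$, and from that of Fuk and Nagaev (1971) for $r>2$.

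Let $Z^0_{ij}=Z_{ij}-\mathbb EZ^j$. By Minkowski's inequality, the fact applies to $\xi_i=\sum_{j\in T}(Z_{ij}^0)^2/(S\sigma^2)$ with $r=q/2$. Likewise, $\sum_{j\in T}\max_i(Z_{ij}^0)^2$ has $L_{q/2}$ norm at most $S\sigma^2n^{2/q}$. It thus exceeds $S\sigma^2n/t$ with probability at most $t^{q/2}n^{1-q/2}$. Outside these two events, the choice $c=\mathbb EZ^j$ in (3) gives
$$\|\lambda_T\|_2\le\frac\sigma n\big(\sqrt{2t}\sqrt{2nS}+t\sqrt{Sn/t}\big)=3\sigma\sqrt{St/n}.$$
Now apply Theorem 3.1(a) with $\epsilon_0=1$. ∎

**Proof of Corollary 3.2.** Write $\delta=\delta_{2S}$, $\theta=\theta_{S,2S}$ and $c=\sqrt{2/3}$. We first bound the cone factor of $I$, using sparse convex decompositions in the spirit of Cai and Zhang (2014).

Let $\{s,s'\}=\{S,2S\}$, let $y$ be $s$-sparse, and let $x$ have support disjoint from that of $y$. Take $\pi_j\in(0,1]$ on the support of $x$, with $\sum_j\pi_j\le s'$. Such a vector $\pi$ is a convex combination of indicators of sets of size at most $s'$. So there is a random set $J$ with $|J|\le s'$ and $\mathbb P(j\in J)=\pi_j$. The vector $(x_j\mathbf 1\{j\in J\}/\pi_j)_j$ has mean $x$, and Jensen's inequality gives
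$$|y^TIx|\le\theta\,\|y\|_2\Big(\sum_jx_j^2/\pi_j\Big)^{1/2}.\tag{16}$$

Let $h\ne0$ satisfy $\|h_{T^c}\|_1\le\|h_T\|_1$. Let $T_0$ index its $S$ largest entries in absolute value, and $T_1$ the next $S$. Normalize so that $\|h_{T_0}\|_2^2=S$. Then $\|h_{T_0^c}\|_\infty\le1$ and $\|h_{T_0^c}\|_1\le S$. Put $v=\|h_{T_0^c}\|_2^2/S$. We split $h=y+x$ in one of two ways.

If $v\le1/3$, take $y=h_{T_0}$ and $\pi_j=\min(1,2|x_j|)$. Then $\sum_j\pi_j\le2S$ and
$$\sum_jx_j^2/\pi_j\le\sum_j(|x_j|+x_j^2)/2\le2S/3 .$$

If $v>1/3$, take $y=h_{T_0\cup T_1}$ and put $b=\|h_{T_1}\|_1/S$. Then $\|x\|_\infty\le b$ and $\|x\|_1\le(1-b)S$, so $\|x\|_2^2\le S/4$. Also $v\le b+b(1-b)$, which gives $(1-b)^2<2/3$. With $\pi_j=|x_j|/\max(b,1-b)$ we have $\sum_j\pi_j\le S$ and
$$\sum_jx_j^2/\pi_j\le S(1-b)\max(b,1-b)\le2S/3 .$$

In both cases $\|h_T\|_2\le\|y\|_2$ and $\|h\|_2^2\le\frac43\|y\|_2^2$, and (16) gives $|y^TIx|\le c\theta\|y\|_2^2$. Since $\|y\|_I^2\ge\delta\|y\|_2^2$,
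$$\|h\|_I\ge\frac{y^TIh}{\|y\|_I}\ge\frac{\delta-c\theta}{\sqrt\delta}\,\|y\|_2,\qquad\text{so}\qquad\|h\|_I^2\ge\frac{\sqrt3}2\,\frac{(\delta-c\theta)^2}{\delta}\,\|h_T\|_2\|h\|_2 .$$
Now $\delta-c\theta=(1-c)\delta+c(\delta-\theta)$. Its square is at least $(1-c)^2\delta^2$, and also at least $4c(1-c)\delta(\delta-\theta)$. It follows that
$$\kappa=0.519\,\max(\delta-\theta,\ \delta/18)\ \ge\ \delta/35$$
is admissible in Theorem 3.1(a).

The thresholds $\lambda_j=\gamma$ satisfy (3). Take $\epsilon_0=0.1$ and $k=\lceil K\gamma_0^2S/\kappa\rceil$. Proposition 3.1(iii) gives $\mathcal C(I,k,R)$ with $R^2=4C^2k/\delta$. Since $\kappa\le\delta\le C^2\le\gamma_0^2$, Lemma 3.2 applies with $\sigma=C$, and the assumed sample size implies (6) for a suitable $K'$. The result follows because $16.1/0.519^2<60$. ∎

**Proof of Proposition 4.1.** The moment bound is immediate. A given column $j\ge2$ has magnitude $3n$ in row $i$ and magnitude one in all other rows with probability at least $(3n)^{-q}/2$. The probability that some row has no such column is therefore at most $ne^{-n/2}$.

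Otherwise, columns $2,\dots,p$ contain an $n\times n$ matrix $A$ with diagonal entries $\pm3n$ and off-diagonal entries $\pm1$. It satisfies $\|Av\|_1\ge2n\|v\|_1$ for all $v$. So $A$ is invertible, and $\mathbf Z^1=Av$ for some $v$ with $\|v\|_1\le1/2$.

If $\beta_1\ne0$, set it to zero and add $\beta_1v$ to the coefficients of the columns of $A$. The linear predictors are unchanged, and hence so are $l$ and $U$. The $\ell_1$ norm decreases strictly. Thus no vector with $\beta_1\ne0$ solves either unweighted problem. ∎
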